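# A short coupling proof of the spectral gap bound for large knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\alpha>1/2$ and consider a knapsack with $n$ items, any $\alpha n$ of which fit. Löwe and Meise showed that the Markov chain on its admissible packings has a spectral gap of order at least $1/(n\log n)$. We prove this with one coupling and one linear recursion. For fixed $\alpha$ the proof gives the gap $(1+o(1))/n$. An appendix, which the proof does not use, gives a lower bound of order $1/n$ with a constant independent of $\alpha$.

## 1. Introduction and Result

Let $n\ge2$ items have weights $a_1,\dots,a_n\in\mathbb N$, and let $b\in\mathbb N$ be the capacity of a knapsack. The admissible packings form the subset

$$X=\Big\{x\in W_n:\ \sum_{i=1}^n a_ix_i\le b\Big\}$$

of the cube $W_n=\{0,1\}^n$. This set is *decreasing*: if $y\in X$ and $x\le y$ coordinatewise, then $x\in X$.

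Approximate counting of packings leads to the problem of sampling from the uniform measure $\pi$ on $X$. The *knapsack Markov chain* does this by adding or removing one item at a time. Its transition matrix is given by

$$Q(x,x+e_i)=\frac1{2n}\qquad\text{whenever }x,\ x+e_i\in X, \tag{1}$$

with all remaining mass on the diagonal. Here $e_i$ is the $i$-th unit vector and addition is modulo 2.

The matrix $Q$ is symmetric and $Q(x,x)\ge1/2$, so its eigenvalues lie in $[0,1]$. It is irreducible because every packing can be emptied. Hence its second largest eigenvalue $\beta_1$ is less than 1, and we call $\lambda_1=1-\beta_1$ the *spectral gap*. The standard estimate (see [7, Chapter 12])

$$\|Q^t(x,\cdot)-\pi\|_{TV}\le |X|\,\beta_1^t\le 2^ne^{-\lambda_1t} \tag{2}$$

turns an inverse polynomial lower bound on $\lambda_1$ into rapid mixing.

Löwe and Meise [8, Theorem 1.3] proved $\lambda_1\ge\kappa/(n\log n)$ under Assumption 1.1 below, where their argument gives a constant $\kappa>0$ depending on $\alpha$. They combine a martingale, a hitting time estimate, a specially designed distance treated in three cases, and a comparison of odd with even $n$. Mathieu [9] obtained the optimal order $1/n$ under the same assumption, for the log-Sobolev constant as well as for the gap. Morris and Sinclair [10] proved rapid mixing for all knapsacks, with a mixing time bound $n^{9/2+o(1)}$.

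Ding and Mossel [3] began the study of the chain (1) on arbitrary monotone sets of density $\rho=2^{-n}|X|$. For these, Fei and Ferreira Pinto [4] proved $\lambda_1\ge\rho/(2n)$, using a directed Poincaré inequality and an approximate FKG inequality. The simplest earlier proof we know that covers the theorem of Löwe and Meise is that of Chang, Sun and Yu [1]. They obtain $\lambda_1\ge\rho/(4n)$ by an induction on the dimension, which they reduce through a convexity argument to a five-point inequality.

We work under the hypothesis of [8], and write $|x|=\sum_i x_i$.

**Assumption 1.1.** *For a fixed $\alpha\in(1/2,1]$, every $x\in W_n$ with $|x|\le\alpha n$ belongs to $X$.*

**Theorem 1.2.** *There are constants $\kappa,C>0$, depending only on $\alpha$, such that every knapsack with $n\ge2$ items that satisfies Assumption 1.1 has*

$$\lambda_1\ge\frac\kappa n\qquad\text{and}\qquad\lambda_1\ge\frac1n-\frac{C\log n}{n^2}. \tag{3}$$

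*In particular $\lambda_1\ge(\kappa\log2)/(n\log n)$, and the chain is rapidly mixing.*

**Remark 1.3.**

1. The leading term $1/n$ is sharp, since $\lambda_1\le 1/n$ (see Remark 2.2).
2. Domination of the chain by the free walk on the cube is a known idea. Löwe and Meise use it to bound a hitting time [8, proof of Lemma 2.1], and Chen uses it for a lower bound on the mixing time [2, Proposition 7.1]. Starting a dominating process at the top state is familiar from Propp and Wilson [11]. The step from a coupling to an eigenvalue is also standard (see [7, Chapter 13] and [8, Section 2]). Our observation is that the dominating walk also forces the copies of the chain to meet, and that nothing more is needed.
3. The order $1/n$ is not new, and the contribution of this note is the proof. We know [9] only through the account in [4, Section 1.6], so we cannot compare methods with that paper.

## 2. Proof

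We run the chain underneath a walk that ignores the capacity. Whenever this walk is at an admissible packing, the chain has room to copy its last move. By Assumption 1.1 this soon happens at almost every step.

The assumption is needed only to show that few packings are forbidden. Hoeffding's inequality [5] states that a sum $S$ of $n$ independent fair bits satisfies $P(S\ge n/2+sn)\le e^{-2s^2n}$ for $s\ge0$. Therefore

$$\delta:=2^{-n}|W_n\setminus X|\le e^{-cn},\qquad c:=2(\alpha-1/2)^2. \tag{4}$$

Let $(I_t,B_t)$, $t\ge1$, be independent and uniform on $\{1,\dots,n\}\times\{0,1\}$. They drive all of the following processes.

- The *free walk* starts at $Z_0=(1,\dots,1)$. At time $t$ it overwrites coordinate $I_t$ with $B_t$.
- For each $x\in X$, the process $Y^x$ starts at $Y_0^x=x$. At time $t$ it forms a *proposal* by overwriting coordinate $I_t$ with $B_t$. It moves to the proposal if that lies in $X$, and otherwise stays where it is.

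Each $Y^x$ is a Markov chain with transition matrix $Q$. Put $q=1-1/n$.

**Lemma 2.1.** *For all $x\in X$ and $t\ge0$,*

$$P(Y_t^x\ne Z_t)\le n(t+1)q^t+n\delta .$$

*Proof.* Write $Y=Y^x$. We first check by induction that $Y_t\le Z_t$, which is clear for $t=0$. If $Y_{t-1}\le Z_{t-1}$, then the proposal at time $t$ is $\le Z_t$, since the same bit is written in the same place. Only insertions can be refused, so $Y_t$ is at most the proposal. Thus $Y_t\le Z_t$.

If $Z_t\in X$, then the proposal, being $\le Z_t$, lies in $X$ too. It is accepted, so $Y_t$ and $Z_t$ agree in coordinate $I_t$.

Let $D_t$ be the number of coordinates in which $Y_t$ and $Z_t$ differ. Only coordinate $I_t$ can change at time $t$. Before the step it is a disagreement with probability $E D_{t-1}/n$. After the step it can be one only if $Z_t\notin X$. Hence

$$E D_t\le q\,E D_{t-1}+P(Z_t\notin X).$$

The probability that some index is missing from $I_1,\dots,I_t$ is at most $nq^t$. Given that none is missing, $Z_t$ is uniform on $W_n$. So $P(Z_t\notin X)\le nq^t+\delta$, and

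$$E D_t\le q\,E D_{t-1}+nq^t+\delta. \tag{5}$$

Since $D_0\le n$, induction gives $E D_t\le n(t+1)q^t+n\delta$. Finally, $P(Y_t\ne Z_t)\le E D_t$. $\square$

*Proof of Theorem 1.2.* Let $f$ be a real eigenfunction of $Q$ for $\beta_1$. It is not constant, so we may scale it and choose $x,y\in X$ with $f(x)-f(y)=\max f-\min f=1$. By Lemma 2.1,

$$\beta_1^t=E\big[f(Y^x_t)-f(Y^y_t)\big]\le P(Y^x_t\ne Y^y_t)\le2n\big((t+1)q^t+\delta\big).$$

Take $t=\lceil cn^2\rceil$. Then $q^t\le e^{-t/n}\le e^{-cn}$, and (4) gives $\beta_1^t\le2n(t+2)e^{-cn}$. Taking $t$-th roots,

$$\beta_1\le\exp\Big(-\frac1n+O\Big(\frac{\log n}{n^2}\Big)\Big)=1-\frac1n+O\Big(\frac{\log n}{n^2}\Big),$$

with implied constants depending only on $\alpha$. This is the second bound in (3).

In particular, $\lambda_1\ge1/(2n)$ for all $n$ beyond some $N(\alpha)$. For $n\le N(\alpha)$ there are only finitely many sets $X$, and each has a positive gap. This proves the first bound in (3), and rapid mixing follows from (2). $\square$

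**Remark 2.2.** The gap is the minimum of $\mathcal E(f,f)/\mathrm{Var}_\pi(f)$ over non-constant $f$, where

$$\mathcal E(f,f)=\frac12\sum_{x,y\in X}\pi(x)Q(x,y)\big(f(x)-f(y)\big)^2 .$$

Take $f(x)=x_1$ and $r=\pi(x_1=1)$. Then $r>0$ by Assumption 1.1, and $r\le1/2$ because $X$ is decreasing. Since $\mathcal E(f,f)=r/(2n)$ and $\mathrm{Var}_\pi(f)=r(1-r)$, we get $\lambda_1\le1/n$.

## Appendix A. A constant that does not depend on $\alpha$

The proof of Theorem 1.2 is complete. In this appendix a separate short argument shows that one may take $\kappa=1/16$ for every $\alpha$. Indeed, under Assumption 1.1 the set $X$ contains at least one of any two complementary points, so its density is at least $1/2$ and the following theorem applies.

The statement is that of [4] and [1] with a smaller constant. We borrow the weights $\eta_i$ below, and the use of their orthogonality, from the work of Ivanisvili, van Handel and Volberg [6] on the full cube.

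**Theorem A.1.** *Let $X\subseteq W_n$ be a decreasing set with at least two points, and let $\rho=2^{-n}|X|$. Then the chain (1) has $\lambda_1\ge\rho/(8n)$.*

*Proof.* Let $f:X\to\mathbb R$ be non-constant. For $x,y\in W_n$ put $h(x,y)=f(x)-f(y)$ if both points lie in $X$, and $h(x,y)=0$ otherwise. Put $g_i(x)=h(x,x+e_i)$.

Let $U$ be uniform on $W_n$. Independently of $U$, let $\xi$ have independent Bernoulli$(p)$ coordinates, where $0\le p\le1/2$, and set $V=U+\xi$. Define

$$\Phi(p)=E\,h(U,V)^2,\qquad \Gamma=\sum_{i=1}^nE\,g_i(U)^2=4n\rho\,\mathcal E(f,f).$$

Then $\Phi(0)=0$, $\Phi(1/2)=2\rho^2\,\mathrm{Var}_\pi(f)$, and $\Phi(p)>0$ for $p>0$. For $p>0$, differentiating the law of $\xi$ gives

$$\Phi'(p)=\sum_{i=1}^nE\big[\eta_i\,h(U,V)^2\big],\qquad\eta_i=\frac{\xi_i-p}{p(1-p)}.$$

We claim that for each $i$,

$$E[\eta_iG]\ge0,\qquad\text{where } G=h(U,V)\big(g_i(U)-g_i(V)-h(U,V)\big). \tag{6}$$

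Condition on all coordinates of $U$ and $V$ except the $i$-th. Let $u^0\le u^1$ and $v^0\le v^1$ be the values still possible for $U$ and $V$. Write $G_{st}$ and $h_{st}$ for the values of $G$ and $h$ at $(u^s,v^t)$. The conditional expectation of $\eta_iG$ is

$$M=\tfrac12\,(G_{01}+G_{10}-G_{00}-G_{11}).$$

If $u^0\notin X$ or $v^0\notin X$, then $h$ vanishes at all four pairs because $X$ is decreasing, and $M=0$. Otherwise there are three cases.

- If $u^1,v^1\notin X$, then $G_{00}=-h_{00}^2$ and the other values vanish, so $M\ge0$.
- If $u^1\in X$ and $v^1\notin X$, then $G_{00}=G_{10}=-h_{00}h_{10}$ and $G_{01}=G_{11}=0$, so $M=0$. The case $u^1\notin X$, $v^1\in X$ is symmetric.
- If $u^1,v^1\in X$, then $G_{st}=-h_{st}h_{1-s,1-t}$, so $M=h_{00}h_{11}-h_{01}h_{10}=g_i(u^0)g_i(v^0)$.

In every case $M\ge g_i(u^0)g_i(v^0)$. The expectation of this product is a quadratic form whose matrix is a positive multiple of a tensor power of $\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix}$. That matrix is positive semidefinite for $p\le1/2$, which proves (6).

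Exchanging $U$ and $V$ preserves their joint law, fixes $\eta_i$, and changes the sign of $h(U,V)$. So (6) says that $E[\eta_ih(U,V)^2]\le2E[\eta_ig_i(U)h(U,V)]$. The $\eta_i$ are centred, have variance $1/(p(1-p))\le2/p$, and are independent of each other and of $U$. Summing over $i$ and applying the Cauchy–Schwarz inequality, we obtain

$$\Phi'(p)\le2E\Big[h(U,V)\sum_{i=1}^n\eta_ig_i(U)\Big]\le2\sqrt{\Phi(p)}\,\sqrt{2\Gamma/p}.$$

Thus $(\sqrt\Phi)'\le\sqrt{2\Gamma/p}$, and integrating over $(0,1/2]$ gives $\Phi(1/2)\le4\Gamma$. This is the inequality $\rho\,\mathrm{Var}_\pi(f)\le8n\,\mathcal E(f,f)$, which proves the theorem. $\square$
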